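# m-SAM Can Have No Continuous-Time Limit: A Tight ρ² + ρ√η Barrier for Models of Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic differential equations (SDEs) describe sharpness-aware minimization (SAM) and its micro-batch variant m-SAM up to an error $O(\eta+\rho^2)$, where $\eta$ is the learning rate and $\rho$ the radius. We show that this order cannot be raised once a micro-batch gradient may vanish. On a fixed smooth problem with four samples, the output of m-SAM is decided at scale $\rho^2+\rho\sqrt\eta$ by the parity of an explicit step count. The iterates therefore have no limit as $\eta\to0$, and every model that is continuous in the initial point makes an error of this size. A second example extends the bound, for models of subexponential sensitivity, to n-SAM and mini-batch SAM. SGD with an explicit regularizer attains the bound. For Reweighted SAM the obstruction grows to order $\rho$, the size of the whole effect of the perturbation.

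## 1 Introduction

Consider the training objective
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,$$
and write $f_I$ for the average over an index set $I$. Let $u(G)=G/\|G\|$, with $u(0)=0$. At step $k$, a batch $\gamma_k$ is split into micro-batches $I_1,\dots,I_D$ of size $m$. We study the following variants of SAM (Foret et al., 2021):
$$\text{n-SAM:}\qquad x_{k+1}=x_k-\eta\nabla f_{\gamma_k}\big(x_k+\rho\,u(\nabla f(x_k))\big),$$
$$\text{m-SAM:}\qquad x_{k+1}=x_k-\frac\eta D\sum_{j=1}^D\nabla f_{I_j}\big(x_k+\rho\,u(\nabla f_{I_j}(x_k))\big).$$
Mini-batch SAM is m-SAM with $D=1$.

**Two-parameter approximation.** Luo et al. (2025) explain the benefit of small $m$ through SDEs with drift $-\nabla(f+\rho R)$. Here $R=\mathbb E\|\nabla f_I\|$ for m-SAM and $R=\|\nabla f\|$ for n-SAM. They let $\eta$ and $\rho$ vanish independently, and say that a model has *order $(\alpha,\beta)$* if its weak error is $O(\eta^\alpha+\rho^{\beta+1})$. They derive order $(1,1)$ and propose reaching arbitrary orders by matching more terms.

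Their theorems assume a Lipschitz drift. This fails at a zero of a micro-batch gradient where the Hessian is nonzero, for example at an interpolating solution. Smoothing the normalization restores the assumption, but the constants then depend on the smoothing. We ask how accurately the actual algorithms can be modeled, allowing any choice of drift, diffusion or regularizer.

We prove three main results.

- **A parity obstruction.** m-SAM can store the parity of a step count in an oscillation of size $\eta\rho$ and turn it into a displacement of size $\rho^2+\rho\sqrt\eta$. In particular, it need not have a continuous-time limit.
- **The optimal error.** For all three variants, the best worst-case error of a stable model is $\Theta(\rho^2+\rho\sqrt\eta)$. This excludes every order with $\alpha,\beta\ge1$ other than $(1,1)$.
- **A larger obstruction for reweighting.** The Reweighted SAM of Luo et al. (2025) can fail to have a continuous-time limit already at first order in $\rho$.

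## 2 Related Work

**SDE models of SAM.** Compagnoni et al. (2023) applied the framework of Li et al. (2019) to SAM with $\rho=O(\sqrt\eta)$. Luo et al. (2024) added a $\rho^2$ term and, under regularity conditions, obtained error $O(\eta)$ for $\rho=O(\eta^{1/3})$. These works and Luo et al. (2025) give upper bounds for particular SDEs. Our lower bounds apply to whole classes of models.

**Oscillation near minima.** Bartlett et al. (2023) identified the two-cycle of SAM on quadratics and the drift of order $\rho^2$ that it induces on nonquadratic losses. Wen et al. (2023) derived the resulting flow along manifolds of minimizers. Dai et al. (2023), Si and Yun (2023) and Adly and Le (2026) study the persistent motion and stationarity floors caused by normalization. Our examples use this known oscillation. The new ingredient is that several micro-batches can oscillate in or out of phase, and that the slow dynamics depends on which occurs.

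**Discontinuous dynamics.** Sliding along an intersection of discontinuity surfaces is known to depend on how the discontinuity is resolved (Filippov, 1988; Alexander and Seidman, 1998; Jeffrey et al., 2018). Our parity example is related to this ambiguity. For SAM, monotonicity removes it at order $\rho$, and we determine how much remains. The upper bound uses the classical monotonicity argument behind square-root discretization rates (Crandall and Liggett, 1971).

## 3 Theory

### 3.1 Notation and assumption

Fix a horizon $T$, let $0<\eta,\rho<1$, and put
$$N=\lfloor T/\eta\rfloor,\qquad \Delta=\rho^2+\rho\sqrt\eta .$$

**Assumption 3.1.** The second and third derivatives of each $f_i$ are bounded by $L\ge1$ in operator norm. The tuples $(I_1,\dots,I_D)$ are i.i.d. across steps, and $\mathbb E f_\gamma=f$.

This allows batches drawn with or without replacement. Our examples are $C^\infty$ and do not depend on $\eta$ or $\rho$. Their iterates and perturbed points stay in a fixed ball, so a smooth cutoff outside it makes all derivatives bounded.

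A *model* assigns to each $(\eta,\rho,x_0)$ a random vector $X$ intended to approximate $x_N$. It may be tailored to the losses. For a test function $g$, its *prediction* is $P(x_0)=\mathbb Eg(X)$ and its *error* is $|P(x_0)-\mathbb Eg(x_N)|$. All our test functions are linear. Orders of approximation are understood uniformly over bounded sets of initial points, as moment-matching proofs provide them.

### 3.2 An attainable accuracy

Let $R_\delta$ be the regularizer with a smoothed norm:
$$R_\delta=\mathbb E\,\frac1D\sum_j\sqrt{\|\nabla f_{I_j}\|^2+\delta^2}\quad\text{(m-SAM)},\qquad R_\delta=\sqrt{\|\nabla f\|^2+\delta^2}\quad\text{(n-SAM)}.$$

**Theorem 3.2 (Regularized SGD).** Under Assumption 3.1, let $\delta\ge L^2\eta\rho$ and define
$$y_{k+1}=y_k-\eta\nabla f_{\gamma_k}(y_k)-\eta\rho\nabla R_\delta(y_k),\qquad y_0=x_0 .$$
Then $y_N$ is pathwise $e^{2LT}$-Lipschitz in $x_0$, and
$$\max_{k\le N}\mathbb E\|x_k-y_k\|^2\le C(L,T)\,(\rho^4+\rho\delta).$$

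Taking $\delta=L^2\eta\rho$ gives a Lipschitz model with error $O(\Delta)$. Taking $\delta=\rho^3$ and $\eta\to0$ makes $y$ converge to a smooth gradient flow. Hence all limit points of $\mathbb Ex_N$ lie within $O(\rho^2)$ of each other. We show next that both conclusions are sharp.

### 3.3 A parity obstruction for m-SAM

Let $x=(z_1,z_2,t,b,v)$, and use the rotated coordinates $p=(z_1+z_2)/\sqrt2$ and $q=(z_1-z_2)/\sqrt2$. Set $\chi(t)=e^{-1/t}$ for $t>0$ and $\chi(t)=0$ otherwise. The four losses are $f_i=4F_i$, where
$$F_1=\tfrac12z_1^2,\quad F_2=\tfrac12z_2^2,\quad F_3=-t,\quad F_4=-\kappa\chi(t)Q,\qquad Q=\tfrac12(2p^2+q^2+v^2b^2).\tag{1}$$
We run m-SAM on the whole dataset with $m=1$. The same dynamics arises for any $m$ if each of four devices holds $m$ copies of one sample.

The first two samples make $z_1$ and $z_2$ oscillate. The third drives a clock. The fourth is switched on by the clock and detects whether the two oscillations are in phase. Define
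$$\tau(z)=\frac{\log(1+z/\rho)}{-\log(1-\eta)} .$$

**Theorem 3.3 (Parity decides the output).** There are constants $\kappa,c,\eta_0>0$ with the following property. Put $S=1+\log(1/\kappa)$, $T=S+1$ and $g=t+b$. Let $\eta\le\eta_0$ and $\iota\in\{0,1\}$, where $\iota=1$ is allowed only if $\rho\le\sqrt\eta$. Start from
$$x_0=(z_1,\ z_2,\ -S,\ \iota\rho\sqrt\eta,\ \iota\eta^{1/4}),\qquad z_1,z_2\in(0,\rho],$$
with $\tau(z_1),\tau(z_2)\notin\mathbb Z$. Then
$$(-1)^{\lfloor\tau(z_1)\rfloor+\lfloor\tau(z_2)\rfloor}\,\big(g(x_N)-g_*\big)\ \ge\ c\,(\rho^2+\iota\rho\sqrt\eta).$$
Here $g_*=N\eta-S+c_1\rho^2+c_2\rho\sqrt\eta$, and $c_1,c_2$ depend only on $\iota$.

**Corollary 3.4.** For problem (1):

(a) Fix $\rho$, take $\iota=0$, and fix any $z_1\ne z_2$ in $(0,\rho]$. Then
$$\limsup_{\eta\to0}g(x_N)-\liminf_{\eta\to0}g(x_N)\ge2c\rho^2 .$$
For almost every $(z_1,z_2)$, each parity occurs on a set of values of $1/\eta$ of asymptotic density $1/2$.

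(b) Let $\eta\le\eta_0$. Take $\iota=1$ if $\rho\le\sqrt\eta$ and $\iota=0$ otherwise. Every continuous prediction has supremum error at least $c\Delta/2$ over $(z_1,z_2)\in(0,\rho]^2$.

(c) In the setting of (b), every prediction with Lipschitz constant at most $c/(4\sqrt\eta)$ has error at least $c\Delta/4$ on a fraction at least $1/2-2\eta$ of this square.

Part (a) concerns a fixed initial point and applies to every model that converges as $\eta\to0$, even one with discontinuous drift. Part (c) shows that the error is not confined to exceptional points of the square.

### 3.4 A lower bound for all SAM variants

Now let every sample have the loss of a two-layer diagonal network with zero targets,
$$f_i(a,w,b,v)=\tfrac12(a^2w^2+b^2v^2).\tag{2}$$
All variants then coincide, for every batch size, micro-batch size and sampling rule.

**Theorem 3.5.** Take $T=1$ and $g=b-w$. There are constants $c,\theta>0$ such that, for all sufficiently small $\eta$ and $\rho$:

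(a) Every prediction with Lipschitz constant at most $e^{1/(10\eta)}$ has error at least $c\Delta$ at some $\|x_0\|\le2$.

(b) Every prediction that is independent of the learning rate has error at least $c\Delta$ at some $\|x_0\|\le2$, for one of the learning rates $\eta$ and $\theta\eta/10$.

We call the models in (a) *stable*. By Grönwall's inequality, they include all SDEs whose drift and diffusion coefficient have Lipschitz constants $o(1/\eta)$ and $o(1/\sqrt\eta)$, respectively.

**Corollary 3.6 (Order barrier).** For each variant, the optimal worst-case error of a stable model is $\Theta(\rho^2+\rho\sqrt\eta)$. A stable model of order $(\alpha,\beta)$ for (2) must satisfy
$$\beta\le1\qquad\text{and}\qquad2\alpha\beta\le\beta+1 .$$
The same restrictions hold for every continuous model of (1).

*Proof.* The rate follows from Theorems 3.2 and 3.5(a). By Theorem 3.5(a) or Corollary 3.4(b), order $(\alpha,\beta)$ requires $\Delta\le C(\eta^\alpha+\rho^{\beta+1})$. Letting $\eta\to0$ first gives $\beta\le1$. Setting $\rho^{\beta+1}=\eta^\alpha$ gives $\alpha/(\beta+1)+1/2\ge\alpha$. ∎

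On (2), the third-order SDE of Luo et al. (2024) reduces to an ODE that does not involve $\eta$. By Theorem 3.5(b), its worst-case error at $\rho\asymp\eta^{1/3}$ cannot be $o(\eta^{2/3})$. Its regularity conditions therefore cannot be dropped.

### 3.5 The effect of gradient noise

The preceding examples have no sampling noise. The term $\rho\sqrt\eta$ also appears with nondegenerate noise and a fixed initial point, where it comes from skewness.

**Proposition 3.7.** Run n-SAM with batch size one, $x_0=0$, $T=1$ and $g(x)=x$ on
$$f_i(x)=\tfrac12x^2\mp\xi_ix,\qquad(\xi_1,\xi_2,\xi_3)=(-1,-\sqrt2,1+\sqrt2).$$
There is $c>0$ such that, for small $\eta$ and $\rho\le c\eta$, every model determined by the conditional mean and covariance of one step has error at least $c\rho\sqrt\eta$ for one of the two choices of sign.

At $\rho=c\eta$ this error has order $\eta^{3/2}$, whereas order $(2,1)$ would require $O(\eta^2)$.

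## 4 Reweighted SAM

Reweighted SAM (RW-SAM) perturbs along $u(G)$, where
$$G(x)=\sum_{i\in\gamma}e^{\lambda\|\nabla f_i(x)\|}\nabla f_i(x).$$
This is the exact Gibbs rule of Luo et al. (2025), before the norm estimation and rescaling used in their implementation. The descent step still uses the unweighted loss. This mismatch destroys the monotonicity behind Theorem 3.2.

**Theorem 4.1.** For every $\lambda>0$ there are six smooth losses in $(z,t)\in\mathbb R^2$, with mean $f=z^2/2-\omega t$ for some $\omega>0$, such that the following holds for all sufficiently small $\rho$. Full-batch RW-SAM started at $(\rho,0)$, with $T=4$, satisfies
$$\limsup_{\eta\to0}z_N\ge\rho/4,\qquad\liminf_{\eta\to0}z_N\le-\rho/4 .$$

By Grönwall's inequality, any perturbation of norm at most $\rho$ keeps the iterates within $O(\rho)$ of SGD, so this gap has the largest possible order. Since $\|\nabla f\|\ge\omega$, ordinary full-batch SAM has a smooth continuous-time limit on the same problem.

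## 5 Conclusion

The regularizer $\rho R$ describes SAM as accurately as any stable model can in the worst case. Below the scale $\rho^2+\rho\sqrt\eta$, the output of m-SAM can depend on the parity of a step count. For RW-SAM this happens at scale $\rho$.

These bounds arise near zeros of the vectors being normalized, so they do not contradict approximation theorems that exclude such points. The optimal error under uniformly nondegenerate noise remains open, since Proposition 3.7 covers only moment-matching models.

## Appendix A. Proof of Theorem 3.2

Let $G$ be one of the gradients occurring in $R_\delta$, and let $H=\nabla G$. Write $\|G\|_\delta=(\|G\|^2+\delta^2)^{1/2}$ and $u_\delta=G/\|G\|_\delta$.

**Stability.** The Hessian of $\|G\|_\delta$ is
$$H(I-u_\delta u_\delta^\top)H/\|G\|_\delta+\nabla H[u_\delta].$$
The first term is positive semidefinite with norm at most $L^2/\delta\le1/(\eta\rho)$. The second has norm at most $L$. The Jacobian of one step of $y$ therefore has norm at most $1+2L\eta$.

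**Accuracy.** Let $e=x-y$, $U=u(G(x))$ and $V=u_\delta(y)$. Since $\|U\|,\|V\|\le1$,
$$\langle G(x),U-V\rangle\ge0,\qquad\langle G(y),V-U\rangle\ge\frac{\|G(y)\|^2}{\|G(y)\|_\delta}-\|G(y)\|\ge-\delta .$$
Both $H(x)e$ and $H(y)e$ lie within $L\|e\|^2/2$ of $G(x)-G(y)$. Hence
$$\langle e,H(x)U-H(y)V\rangle\ge-\delta-L\|e\|^2.\tag{3}$$
Taylor expansion of the SAM step gives
$$e_{k+1}=e_k-\eta\big(\nabla f_{\gamma_k}(x_k)-\nabla f_{\gamma_k}(y_k)\big)-\eta\rho\zeta_k+O(\eta\rho^2).$$
Here $\|\zeta_k\|\le2L$, and the conditional mean of $\zeta_k$ is an average of vectors $H(x_k)U-H(y_k)V$. Squaring and applying (3),
$$\mathbb E\|e_{k+1}\|^2\le(1+C\eta)\,\mathbb E\|e_k\|^2+C\eta(\rho\delta+\rho^4+\eta\rho^2).$$
Since $\eta\rho^2\le\rho\delta$, Grönwall's inequality completes the proof. ∎

## Appendix B. The parity obstruction

**Lemma B.1 (One oscillator).** Let $z_{k+1}=(1-\eta)z_k-\eta\rho\operatorname{sign}z_k$, with $z_0\in(0,\rho]$ and $\tau=\tau(z_0)\notin\mathbb Z$. Then $\tau\le(\log2)/\eta$, and for $k>\tau$,
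$$\operatorname{sign}z_k=(-1)^{k-\lfloor\tau\rfloor},\qquad\Big|\frac{|z_k|}{\eta\rho}-\frac1{2-\eta}\Big|\le(1-\eta)^{k-\lceil\tau\rceil}.$$

*Proof.* Up to the first sign change, $z_k+\rho=(1-\eta)^k(z_0+\rho)$. The first negative iterate thus has index $\lceil\tau\rceil$ and lies in $(-\eta\rho,0)$. If $0<|z_k|<\eta\rho$, the next step reverses the sign and gives $|z_{k+1}|=\eta\rho-(1-\eta)|z_k|\in(0,\eta\rho)$. This affine recursion has fixed point $\eta\rho/(2-\eta)$. ∎

### B.1 Proof of Theorem 3.3

All implied constants are absolute. We take $\kappa$ small and $\eta\le\eta_0=\kappa^2$.

**Step 1: The state when the fourth sample is switched on.** While $t\le0$, the fourth sample contributes nothing, and $z_1,z_2$ follow Lemma B.1. Let $k_0$ be the first index with $t_{k_0}>0$. Then $k_0>S/\eta$, so each $|z_j|/(\eta\rho)$ is within $2\kappa$ of $1/2$ at step $k_0$. At most $1/\eta$ steps remain.

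The two signs agree exactly when $\lfloor\tau(z_1)\rfloor+\lfloor\tau(z_2)\rfloor$ is even. Define
$$(a,j,\sigma,\bar\sigma)=\begin{cases}(p,q,2,1)&\text{in the even case},\\(q,p,1,2)&\text{in the odd case},\end{cases}$$
so that $Q=\frac12(\sigma a^2+\bar\sigma j^2+v^2b^2)$. Put
$$A=\frac{|a|}{\eta\rho},\qquad J=\frac{|j|}{\eta\rho},\qquad h=\frac{v^2b}{\eta\rho},\qquad M=\sqrt{\sigma^2A^2+\bar\sigma^2J^2+h^2}.$$
At step $k_0$ we have $A=1/\sqrt2+O(\kappa)$, $J=O(\kappa)$ and $h=\iota$.

If $\iota=0$, then $b=v=0$ at all times. We prove by induction that for $k_0\le k\le N$,
$$\tfrac12\le A\le1,\qquad J\le\tfrac14,\qquad0<t\le2,\qquad\text{and, if }\iota=1,\quad b/b_0,\ v/v_0\in[\tfrac12,2].\tag{4}$$

**Step 2: The fourth perturbation.** Assume (4). Since $\chi'=\chi/t^2$, in the coordinates $(a,j,t,b,v)$ we have
$$u(\nabla F_4)=-\frac{(\sigma a,\ \bar\sigma j,\ Q/t^2,\ v^2b,\ vb^2)}{\eta\rho\widetilde M},\qquad\widetilde M^2=M^2+\frac{Q^2/t^4+v^2b^4}{(\eta\rho)^2}.$$
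From (4) and $\iota\rho\le\sqrt\eta$ we get $Q/(\eta\rho)=O(\eta)$ and $vb^2/(\eta\rho)=O(\eta^{3/4})$.

Mark the coordinates of $x+\rho u(\nabla F_4)$ with tildes. Then
$$0\le t-\tilde t\le C\eta/t^2,\qquad0\le\widetilde M^2-M^2\le C(\eta^2/t^4+\eta^{3/2}),\qquad\tilde v=v(1+O(\rho^2)).$$
On $(-\infty,t]$, the functions $\chi,\chi',\chi''$ are all $O(t^4)$. Therefore
$$\frac{\phi(\tilde t)}{\widetilde M^{\,r}}=\frac{\phi(t)}{M^r}+O(\eta)\qquad\text{for }\phi\in\{\chi,\chi'\},\ r\in\{1,2\}.\tag{5}$$

**Step 3: One-step equations.** Since $J<A$, the vector $(\operatorname{sign}z_1,\operatorname{sign}z_2)$ has $a$-component $\sqrt2\operatorname{sign}a$ and $j$-component zero. Adding the four contributions and using (5) gives
$$A_{k+1}=\Phi_k(A_k)+O(\kappa\eta),\qquad\Phi_k(A)=\sqrt2-(1-\eta)A+\frac{\kappa\chi(t_k)\sigma^2A}{\sqrt{\sigma^2A^2+\bar\sigma^2J_k^2+h_k^2}}.\tag{6}$$
With right-hand sides evaluated at step $k$, the other coordinates satisfy
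$$j_{k+1}=j\big(1-\eta+\kappa\eta\bar\sigma\chi(\tilde t)-\kappa\bar\sigma^2\chi(\tilde t)/\widetilde M\big),\tag{7}$$
$$t_{k+1}=t+\eta+\kappa\eta\rho^2\Big[\chi'(t)\frac{\sigma^3A^2+\bar\sigma^3J^2}{2M^2}+O(\sqrt\eta)\Big],\tag{8}$$
$$b_{k+1}=b-\kappa\eta\rho v^2\Big[\chi(t)\frac hM+O(\sqrt\eta)\Big],\qquad v_{k+1}=v\big(1+O(\kappa\eta\rho^2)\big).\tag{9}$$

**Step 4: The relative phase persists.** The multiplier in (7) lies in $[0,1]$, so $J$ is nonincreasing and $J=O(\kappa)$. By (8), $t$ increases and $t_k=k\eta-S+O(\kappa)$. By (9), the relative changes of $b$ and $v$ are $O(\kappa\eta)$ per step. Thus $h=\iota+O(\kappa)$, and the sequence $(t_k,J_k,h_k)$ has total variation $O(1)$ after step $k_0$.

On $[1/2,1]$, the last term of $\Phi_k$ is nondecreasing with slope $O(\kappa)$. Hence $-1\le\Phi_k'\le-1/2$, and $\Phi_k$ has a unique fixed point $A_k^*=1/\sqrt2+O(\kappa)$. This fixed point is $O(\kappa)$-Lipschitz in $(t_k,J_k,h_k)$, so $\sum_k|A^*_{k+1}-A^*_k|=O(\kappa)$. By (6),
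$$|A_{k+1}-A^*_{k+1}|\le|A_k-A_k^*|+|A^*_{k+1}-A_k^*|+O(\kappa\eta).$$
Summing gives $A_{k+1}=1/\sqrt2+O(\kappa)$. For small $\kappa$, all parts of (4) hold at step $k+1$, which closes the induction.

**Step 5: The output.** We now know that $M=M_\sigma+O(\kappa)$ throughout, where $M_\sigma=\sqrt{\sigma^2/2+\iota}$. Summing (8) and (9) as Riemann sums,
$$t_N=N\eta-S+\kappa\rho^2\Big[\frac{\sigma^3\chi(1)}{4M_\sigma^2}+O(\kappa)\Big],\qquad b_N=\iota\rho\sqrt\eta\Big[1-\frac\kappa{M_\sigma}\int_0^1\chi+O(\kappa^2)\Big].$$
For either value of $\iota$, both $\sigma^3/M_\sigma^2$ and $-1/M_\sigma$ are strictly larger at $\sigma=2$ than at $\sigma=1$. Fix $\kappa$ so small that these gaps dominate the remainders. Let $g_*$ be the midpoint of the two leading expressions for $t_N+b_N$. The theorem follows. ∎

### B.2 Proof of Corollary 3.4

(a) Write $\tau(z_j)=\theta_js$, where $\theta_j=\log(1+z_j/\rho)$ and $s=-1/\log(1-\eta)$. Let $l$ be a large integer. At $s=l/|\theta_1-\theta_2|$, and for slightly larger $s$, the two floors differ by $l$. Both parities therefore occur for arbitrarily small $\eta$, with neither $\tau(z_j)$ an integer. Since $g_*$ converges, the gap follows.

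If $\theta_1/\theta_2$ is irrational, the line $(\theta_1s,\theta_2s)$ is equidistributed modulo $2$ by the Kronecker–Weyl theorem. Since $ds/d(1/\eta)\to1$, each parity has density $1/2$.

(b) With this choice of $\iota$, opposite parities give outputs at least $c\Delta$ apart. Let $z_1$ approach, from both sides, an interior point where $\tau(z_1)$ is an integer. A continuous prediction has the same limit on the two sides.

(c) For $z_1>2\eta\rho$, the map $z_1\mapsto(1-\eta)z_1-\eta\rho$ lowers $\tau(z_1)$ by exactly one. It changes the output by at least $c\Delta$. It moves $z_1$ by at most $2\eta\rho$, so it changes the prediction by at most $c\Delta/2$. Thus almost every such point with error below $c\Delta/4$ is sent to a point with error above $c\Delta/4$. If $\pi$ is the fraction of points with error below $c\Delta/4$, then $(1-\eta)(\pi-2\eta)\le1-\pi$. This gives $\pi\le1/2+2\eta$. ∎

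## Appendix C. Proof of Theorem 3.5

Fix a small $\theta>0$, and let $o(1)$ refer to $\eta,\rho\to0$. Put $\mu=\sqrt{\theta\eta/2}$ and start from
$$w_0=1,\qquad v_0=\sqrt\mu,\qquad b_0=2\rho\mu,\qquad a_0\in\{0,\ \eta\rho e^{-1/(10\eta)}\}.$$
Let $A=|a|/(\eta\rho)$ and $h=bv^2/(\eta\rho)$, so that $h_0=\theta$. The gradient is $(aw^2,a^2w,bv^2,b^2v)$. Write $(u_a,u_w,u_b,u_v)$ for its direction, and use tildes for the perturbed point.

**Slow coordinates.** Suppose inductively that $A\le1$, that $0.8\rho\mu\le b\le2\rho\mu$, and that $w$ and $v^2/\mu$ lie in $[1/2,1]$. Then $\tilde a,\tilde b=O(\rho)$ and $\tilde w=w+O(\rho)$. Also $\tilde v=v(1+O(\rho^2))$, because $u_v\le b/v$.

Each step therefore decreases $w$ and $v$ by a relative amount $O(\eta\rho^2)$. Hence $w=1+o(1)$, $v^2=\mu(1+o(1))$ and $h\in[\theta/3,\theta]$. It follows that
$$|u_a|=\frac{(1+o(1))A}{\sqrt{A^2+h^2}},\qquad u_b=\frac{(1+o(1))h}{\sqrt{A^2+h^2}},$$
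$$w_{k+1}=w_k-\eta\rho^2(u_a^2+o(1)),\qquad b_{k+1}=b_k-\eta\rho\mu(u_b+o(1)).\tag{10}$$
The coordinate $b$ decreases, by at most $(1+o(1))\rho\mu$ in total. This preserves the hypotheses on $w,b,v$.

**Fast coordinate.** The update of $a$ gives
$$A_{k+1}=|\psi(A_k)+o(1)A_k|,\qquad\psi(A)=\frac A{\sqrt{A^2+h^2}}-A .$$
For small $\theta$ and every $h\in[\theta/3,\theta]$, the function $\psi$ has three properties.

1. On $[0,1]$, $-\theta^2\le\psi\le1-30\theta$. The lower bound follows from concavity. The upper bound is clear for $A\ge30\theta$, and otherwise $\psi\le90/\sqrt{8101}<1-30\theta$.
2. On $[0,10\theta]$, $\psi(A)\ge A(1/(11\theta)-1)\ge4A$.
3. On $[10\theta,1-20\theta]$, $\psi\ge15\theta$. Indeed, $\psi$ is concave, $\psi(10\theta)\ge40\theta$ and $\psi(1-20\theta)\ge20\theta-\theta^2$.

So $A\le1-20\theta$ at all times, closing the induction. A positive $A$ at least triples at each step until it enters $[10\theta,1-20\theta]$, and then stays there.

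**Comparison.** If $a_0=0$, then $a\equiv0$, and (10) gives
$$g(x_N)-g(x_0)=-\rho\mu+o(\Delta).\tag{11}$$
For the other initial point, $A\ge10\theta$ after $\lceil1/(10\eta)\rceil$ steps. From then on $u_a^2\ge0.98$ and $u_b\le0.11$, so
$$g(x_N)-g(x_0)\ge0.8\rho^2-0.3\rho\mu.\tag{12}$$
The two outputs differ by $\Omega(\Delta)$. The two predictions of a stable model differ by at most $\eta\rho=o(\Delta)$. This proves (a).

For (b), run the second initial point with learning rate $\eta'=\theta\eta/10$, keeping the definitions of $A$ and $h$. The slow estimates hold with step size $\eta'$. Since $\|\nabla f\|\ge\theta\eta\rho/3$, the multiplier of $a$ satisfies
$$1-\eta'\tilde w^2\big(1+\rho w^2/\|\nabla f\|\big)\in[0,1].$$
Thus $u_a=o(1)$ throughout, and (11) holds. The same initial point satisfies (12) at learning rate $\eta$. ∎

## Appendix D. Proof of Proposition 3.7

The two problems have the same one-step mean and covariance, so the model makes the same prediction for both. Their iterates are mirror images. It suffices to prove $\mathbb Ex_N\ge c\rho\sqrt\eta$ for
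$$x_{k+1}=(1-\eta)x_k-\eta\rho\operatorname{sign}x_k+\eta\xi^{(k)},$$
where $\xi^{(k)}$ is the sampled value.

Let $Y_k=\sum_{j<k}(1-\eta)^{k-1-j}\xi^{(j)}$. For $k\le N$, its weights lie in $[1/4,1]$, and $|x_k/\eta-Y_k|\le k\rho\le c$. Since $\mathbb E\xi=0$ and $\mathbb E\xi^3>0$,
$$s_k^2=\operatorname{Var}Y_k\asymp k,\qquad\varsigma_k=\mathbb EY_k^3/s_k^3\asymp k^{-1/2}.$$

We use the classical Edgeworth argument (Feller, 1971, Sections XVI.3–4). For a small constant $r_0$ and $|r|\le r_0\sqrt k$, expanding the logarithm of each factor gives
$$\mathbb Ee^{irY_k/s_k}=e^{-r^2/2}\big(1+\varsigma_k(ir)^3/6\big)+O\big((r^4+r^6)e^{-r^2/4}/k\big).$$
The law of $\xi$ is nonlattice, because $(\xi_3-\xi_1)/(\xi_1-\xi_2)=4+3\sqrt2$ is irrational. So for each fixed $K$, this characteristic function is exponentially small in $k$ on $r_0\sqrt k\le|r|\le K\sqrt k$.

Apply Esseen's smoothing inequality with cutoff $K\sqrt k$, and then let $K\to\infty$. With $\varphi$ the standard normal density,
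$$\Pr(Y_k\le ys_k)=\int_{-\infty}^y\varphi+\frac{\varsigma_k}6(1-y^2)\varphi(y)+o(k^{-1/2}),$$
uniformly in $y$ and in $\eta\le1/k$.

Take $y=-2c/s_k$ with $c$ small. There are constants $c',k_1>0$, independent of $c$, such that $\Pr(x_k<0)\ge1/2+c'/\sqrt k$ for $k_1\le k\le N$. Consequently,
$$\mathbb Ex_N=-\eta\rho\sum_{k<N}(1-\eta)^{N-1-k}\,\mathbb E\operatorname{sign}x_k\ge\eta\rho\big(c''\sqrt N-O(1)\big)$$
for some $c''>0$. Decreasing $c$ if necessary proves the claim. ∎

## Appendix E. Proof of Theorem 4.1

**Construction.** Let $r\in(1,2)$ solve $re^{\lambda r}=2e^\lambda$, and put $\omega=(2-r)/6$. Define
$$\phi(s)=e\,\chi(s-2),\qquad\Gamma(t)=\frac{3\,\phi(t/\omega)}{(1+\lambda)e^\lambda-1}.$$
The function $\phi$ is nondecreasing and vanishes for $s\le2$. Also $\phi(3)=1$, and $|1-\phi(s)|\ge c|s-3|$ on $[0,4]$. Take
$$f_{1,2}=\pm z-\tfrac12\Gamma(t)z^2,\qquad f_3=(3+\Gamma(t))z^2,\qquad f_4=f_5=-t,\qquad f_6=rt .$$
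Their mean is $z^2/2-\omega t$, so
$$t_k=\omega k\eta,\qquad z_{k+1}=(1-\eta)z_k-\eta\rho u_z,$$
where $u_z$ is the first component of $u(G)$.

The last three samples cancel in $G$ by the choice of $r$. For small $z$ we have $\|\nabla f_{1,2}\|=1\mp\Gamma z+O(z^4)$. Expanding the weights, with constants depending only on $\lambda$, gives
$$G_z=z\big[6(1-\phi(k\eta))+O(|z|)\big],\qquad G_t=O(z^2).\tag{13}$$
Choose $\eta=3/(K+1/2)$ with $K$ a large integer. Since $\eta$ is small and rational, no integer power of $1-\eta$ equals $1/2$. Hence $\tau=\tau(\rho)$ is not an integer.

**Oscillation up to step $K+1$.** While $k\eta\le2$, we have $u_z=\operatorname{sign}z$ exactly. By Lemma B.1, $A=|z|/(\eta\rho)$ is within $e^{-1}$ of $1/(2-\eta)$ at the end of this period.

For later $k\le K$, as long as $0<A<1$, equation (13) shows that for small $\rho$,
$$u_z=\Big(1-O\Big(\frac{\rho^2}{(K+1/2-k)^2}\Big)\Big)\operatorname{sign}z_k .$$
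These errors sum to $O(\rho^2)$. The recursion $A_{k+1}=|u_z|-(1-\eta)A_k$ therefore keeps $A$ within $0.4$ of $1/(2-\eta)$, and the sign keeps alternating. Thus
$$\operatorname{sign}z_{K+1}=(-1)^{K+1-\lfloor\tau\rfloor}.$$

**Escape.** For $K<k\le N$ we have $|z_k|\le\eta\rho(k-K)$, while $\phi(k\eta)-1\ge c\eta(k-K)/2$. By (13), $u_z=-(1-O(\rho^2))\operatorname{sign}z_k$. The sign is now constant, and
$$|z_{k+1}|\ge(1-\eta)|z_k|+\eta\rho/2 .$$
The remaining time tends to $1$, so $|z_N|\ge\rho/4$ for large $K$.

Finally, $\tau=(\log2)(1/\eta-1/2+O(\eta))$ increases by $(\log2)/3+o(1)$ when $K$ increases by one. Hence $K-\lfloor\tau\rfloor$ tends to infinity in increments of $0$ or $1$. Both signs of $z_N$ occur for infinitely many $K$. ∎
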